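# The Maximum Risk of Bootstrap Model Averaging: A Phase Transition at Resample Size n/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Bootstrap model averaging (BTMA) weights candidate models by an $m$-out-of-$n$ pairs bootstrap estimate of prediction error, with $m=n/2$ as the recommended default. For fixed coefficients and homoskedastic errors, its limiting distribution has no more risk than full-model least squares. We determine how far this guarantee can be made uniform in the coefficients.

We consider a normal linear regression with $k\to\infty$ regressors that enter one at a time beyond a fixed core. Leverages are of order $k/n$, $k^7/n\to0$, and nearly singular resamples are redrawn. In units of the error variance, the maximum risk of BTMA is $k+O(1)$ if $m/n\to r\in(1/2,\infty)$, and $\{r+1/(4r)+o(1)\}k$ if $m/n\to r\in(0,1/2)$. The default is exactly critical: its maximum risk exceeds $k$ by an amount of order $\log k$.

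Over ordered coefficients this excess is $\{c_*+o(1)\}\log k$, where $c_*=2(8v/3)^{3/2}\approx1.178$ and $v$ is the variance of Chernoff's distribution. We construct coefficients that attain it. Over all coefficients the excess is at most $2.895\log k+O(1)$.

## 1. Introduction

Model averaging replaces the choice of one regression model by a weighted combination of several. Hansen (2007) chose the weights by a Mallows criterion, and Hansen and Racine (2012) used the jackknife. Song, Zou and Wan (2024) extended the bootstrap model selection of Shao (1996) to averaging. Their method, BTMA, refits every model on resamples of $m$ pairs and minimizes the resulting prediction error on the $n$ original observations.

Song et al. (2024) proved an asymptotic optimality theorem and derived the limiting distribution of BTMA for fixed coefficients. Under homoskedasticity that limit shrinks only coordinates that carry no signal. Its quadratic risk is therefore at most that of the full model, whatever the ratio $m/n$. They suggested $m=n/2$ by analogy with Mallows' $C_p$ and left the theoretical choice of $m$ open. Pointwise limits can conceal poor worst-case behavior (Leeb and Pötscher, 2005), so we approach this choice through the maximum risk.

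The closest work on maximum risk concerns Mallows weights. Hansen (2014) showed that they asymptotically dominate least squares when regressors enter in groups of at least four, and Zhang, Ullah and Zhao (2016) gave a finite-sample version. Peng, Li and Yang (2023) and Peng (2023) obtained oracle inequalities for Mallows and Stein-type weights. These results do not cover BTMA, whose implicit penalty is quadratic in the weights.

For two models that differ by $d$ regressors, the BTMA penalty leads to the shrinkage factor $1-c/(c+\|Y\|^2)$ with $c=dn/m$. This form goes back to Stein (1956) and is minimax for $c\le2(d-2)$ (Baranchik, 1970), which points to $n/m=2$ as a boundary. With many models, however, the data decide which regressors are shrunk together, and the cost of that decision must be found.

We show that the cost is bounded for fixed $m/n>1/2$ and grows logarithmically in the number of models at $m=n/2$. For fixed $m/n<1/2$, the excess risk over least squares is linear in the number of models. At the default resample size, the pointwise guarantee thus cannot be made uniform, even up to an additive constant. For ordered coefficients we find the exact constant of the logarithm, and also the rate at which the excess diverges as $m/n\downarrow1/2$.

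The analysis rests on isotonic regression. Its connection with monotone shrinkage and nested averaging appears in Beran and Dümbgen (1998), Chen, Klusowski and Tan (2023), and Cui and Yang (2026). Meyer and Woodroofe (2000) studied the number of isotonic blocks through Stein's identity. Groeneboom (2011) related the corresponding Brownian vertex count to Chernoff's distribution. Wüthrich and Ziegel (2023) showed that the expected number of blocks increases with the signal-to-noise ratio. We use each of these ideas.

Section 2 sets up the model, and Section 3 reduces BTMA to an isotonic shrinkage rule. Section 4 states the risk bounds and the least favorable example. Section 5 concludes, and the Appendix contains the proofs.

## 2. Model Framework and Estimation

Let $y=\mu+e$ with $\mu=X\beta$, where $X$ is a nonrandom $n\times k$ matrix of full column rank and the errors have variance $\sigma^2$. We use the candidate models of Song et al. (2024, Section 5). The first $k_1\ge1$ regressors form the core, and the other $p=k-k_1\ge1$ are auxiliary. For $q=1,\dots,p+1$, model $q$ contains the core and the first $q-1$ auxiliary regressors, and has hat matrix $H_q$. For $\omega$ in the unit simplex, put
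$$\hat\mu(\omega)=\sum_q\omega_qH_qy,\qquad L_n(\omega)=\|\hat\mu(\omega)-\mu\|^2 .$$
The full model has constant risk $k\sigma^2$, which is the minimax risk under normal errors.

Orthogonalize the columns of $X$ in order and scale them to length $\sqrt n$. Denote the resulting rows by $w_i'$, so that $n^{-1}\sum_iw_iw_i'=I_k$. Let $\theta=\theta(\beta)$ consist of the last $p$ coordinates of $\sigma^{-1}n^{-1/2}\sum_iw_i\mu_i$. As $\beta$ varies, $\theta$ ranges over $\mathbb R^p$.

We call the coefficients *ordered* if $|\theta_1|\ge\dots\ge|\theta_p|$. This is a standard assumption for nested models; see Peng et al. (2023).

## 3. Bootstrap Weighting

### 3.1. Bootstrap criterion and conditions

Draw $m$ observation pairs with replacement, and let $G^*=m^{-1}\sum_{i=1}^mw_i^*w_i^{*\prime}$. Let $\tilde\mu_q$ be the least squares fit of model $q$ to the resample, evaluated at the original design. Resamples with a singular design must be redrawn, so $E_*$ denotes the exact bootstrap expectation conditional on acceptance. The BTMA weight vector $\hat\omega$ minimizes
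$$\Gamma_{n,m}(\omega)=\frac1nE_*\Big\|y-\sum_q\omega_q\tilde\mu_q\Big\|^2$$
over the simplex. Write $\lambda=n/m$, and let $s_{\min}$ denote the smallest eigenvalue. We assume the following for some constant $C_0\ge2$.

**Condition (C.1).** The full-model leverages are at most $C_0k/n$, and $k^7/n\to0$.

**Condition (C.2).** The errors are i.i.d. from a fixed distribution with mean zero, variance $\sigma^2>0$ and finite fourth moment.

**Condition (C.3).** $1/C_0\le\lambda\le C_0$.

**Condition (C.4).** Acceptance depends only on the resampled regressors. A resample is accepted if $\|G^*-I_k\|\le1/C_0$ and rejected if $s_{\min}(G^*)<n^{-C_0}$.

The leverage bound and Condition (C.3) correspond to Conditions (C.5) and (C.14) of Song et al. (2024). Condition (C.4) covers redrawing until $s_{\min}(G^*)$ exceeds a fixed constant in $(0,1)$. It also covers redrawing until the design is invertible, provided that $k$ is fixed and the rows of $X$ lie in a fixed finite set. In that case every invertible $G^*$ has $s_{\min}(G^*)\ge c/m$.

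### 3.2. Relationship with isotonic regression

Let $\Pi$ be the Euclidean projection onto the cone $\mathcal K$ of nonincreasing vectors. For $Y=\theta+Z$ with $Z\sim N(0,I_p)$, write $Y^2=(Y_1^2,\dots,Y_p^2)$ and define
$$t_j=\{\Pi(Y^2)\}_j^{1/2},\qquad u_j=\frac{\lambda}{\lambda+t_j^2},\qquad
\Delta_\lambda(\theta)=E\sum_{j=1}^p\{(1-u_j)Y_j-\theta_j\}^2-p. \tag{1}$$

**Theorem 1.** *Suppose that Conditions (C.1)–(C.4) hold, and that either the errors are normal or $k$ is fixed. Then*
$$\sup_{\beta\in\mathbb R^k}\big|\sigma^{-2}EL_n(\hat\omega)-k-\Delta_\lambda\{\theta(\beta)\}\big|\to0 .$$

*Proof.* See the Appendix.

Theorem 1 places no bound on $\beta$, so candidate models may be arbitrarily under-fitted. It allows us to study the maximum risk of the pairs bootstrap through $\Delta_\lambda$.

Call the maximal intervals on which $t_j$ is constant *blocks*, and write $t_B,u_B$ for the values on a block $B$. Lemma 1 in the Appendix gives
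$$\Delta_\lambda(\theta)=E\sum_B4u_B(1-u_B)+E\sum_{j=1}^p\{(\lambda-2)u_j-\lambda u_j^2\}. \tag{2}$$
The first sum is a cost paid once per block. In the second, the term linear in $u_j$ changes sign at $m=n/2$.

## 4. Theoretical Properties

Let $\Delta_p^*(\lambda)$ be the supremum of $\Delta_\lambda(\theta)$ over $\mathbb R^p$, and let $\Delta_p^\downarrow(\lambda)$ be its supremum over ordered $\theta$. For $1\le\lambda\le2$ put
$$\Lambda=\min\{p,(2-\lambda)^{-2}\},$$
so that $\Lambda=p$ at $\lambda=2$.

Let $W$ be two-sided standard Brownian motion, and let $\tau$ maximize $W(s)-s^2$. The law of $\tau$ is Chernoff's distribution, with $E\tau^2\approx0.26356$. Define
$$c_*=2(8E\tau^2/3)^{3/2}\approx1.178,\qquad c^*=(8\pi/3)^{1/2}\approx2.894 .$$

**Theorem 2.** *There is an absolute constant $C$ such that the following hold for all $p\ge1$.*

*(i) If $0<\lambda<2$, then $0\le\Delta_p^*(\lambda)\le C\{\lambda(2-\lambda)\}^{-1/2}$.*

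*(ii) If $1\le\lambda\le2$, then $\Delta_p^*(\lambda)\le c^*\log\Lambda+C$.*

*(iii) If $\lambda>2$, then both $\Delta_p^*(\lambda)$ and $\Delta_p^\downarrow(\lambda)$ lie within $C\log(\lambda p)$ of $p(\lambda-2)^2/(4\lambda)$.*

*Proof.* See the Appendix.

Our main result shows that the logarithm in (ii) cannot be removed.

**Theorem 3.** *Along any sequence of pairs $(p,\lambda)$ with $1\le\lambda\le2$ and $\Lambda\to\infty$,*
$$\Delta_p^\downarrow(\lambda)=\{c_*+o(1)\}\log\Lambda .$$
*The coefficients in the following example attain this value.*

*Proof.* See the Appendix.

**Example.** Let $z_*=c_*/4$ and $i_1=\lfloor\Lambda^{1/8}\rfloor$. For each $i=2,\dots,i_1$, take $\lfloor2z_*i^7\rfloor$ positive numbers whose squares are equally spaced from $i^4$ to $\{(i+1)^2-\sqrt i\}^2$. This gives at most $i_1^8\le p$ numbers. Complete the list to length $p$ with copies of the number $p$, and sort it in decreasing order.

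Apart from the added copies, the $j$th smallest coefficient is asymptotic to $(4j/z_*)^{1/4}$. Each doubling of the signal level along this ramp adds a constant to the risk. With zero orthogonalized core coefficients, the example has $\max_i|\mu_i|\to0$ under Condition (C.1), so it does not rely on large regression means.

Theorems 1–3 together give the phase transition.

**Corollary 1.** *Suppose that Conditions (C.1)–(C.4) hold with normal errors, $k_1$ fixed and $k\to\infty$. Let $\mathcal R_n=\sup_\beta EL_n(\hat\omega)/\sigma^2$.*

*(i) If $m/n\to r>1/2$, then $\mathcal R_n=k+O(1)$.*

*(ii) If $m=\lceil n/2\rceil$, then*
$$\{c_*+o(1)\}\log k\le\mathcal R_n-k\le c^*\log k+O(1).$$
*The lower bound is an equality when the supremum is restricted to ordered coefficients.*

*(iii) If $m/n\to r<1/2$, then $\mathcal R_n/k\to r+1/(4r)>1$.*

**Remark 1.** Corollary 1 gives one answer to the question of how to choose $m$. At $\theta=0$, the loss $\sum_j(1-u_j)^2Z_j^2$ in (1) decreases in $\lambda$. Among the fixed ratios $m/n$ that are minimax to first order, $1/2$ therefore has the smallest risk when the core model is correct. A slightly larger ratio keeps the excess bounded. Theorems 2 and 3 quantify the trade-off:
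$$\sup_p\Delta_p^\downarrow(\lambda)\sim2c_*\log\frac1{2-\lambda}\qquad\text{as }\lambda\uparrow2 .$$

**Remark 2.** For non-normal errors satisfying Condition (C.2), the conclusions of Corollary 1 hold when $n\to\infty$ first and $k\to\infty$ afterwards.

## 5. Conclusion

For nested models that add one regressor at a time, the resample size $n/2$ separates bounded from linear worst-case excess risk of BTMA. At that size the excess is logarithmic. Its constant for ordered coefficients comes from the cube-root behavior of isotonic regression.

For unrestricted coefficients we have only bracketed the constant between $c_*$ and $c^*$, and we conjecture that it equals $c_*$. We have not treated heteroskedastic errors, a data-driven $m$, or Monte Carlo approximation of $E_*$. We have also not tried to optimize the condition $k^7/n\to0$.

## Appendix. Proofs of Lemmas and Theorems

The positive constants $C$ and $c$ may change from line to line. They are absolute unless stated otherwise.

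Write $\bar x_{i:l}$ for the average of $x_i,\dots,x_l$, and $D(x)$ for the number of blocks of $\Pi x$. Call $j$ a *break* if $(\Pi x)_j>(\Pi x)_{j+1}$. The vector $\Pi x$ lists the slopes of the least concave majorant of the partial sums of $x$, and
$$(\Pi x)_j=\min_{i\le j}\max_{l\ge j}\bar x_{i:l}. \tag{A.1}$$
The same formula holds for weighted fits, with weighted averages (Robertson, Wright and Dykstra, 1988, Chapter 1). We use two standard consequences.

**(F1)** On each block, $\Pi x$ is the average of $x$. For almost every $x$ the blocks are locally constant. The integer $\#\{j:(\Pi x)_j>b\}$ maximizes $l\mapsto\sum_{j\le l}(x_j-b)$.

**(F2)** An index $j$ is a break if and only if every average ending at $j$ exceeds every average starting at $j+1$. Breaks therefore survive restriction to a subinterval and the addition of a nonincreasing vector. Between two breaks, the fit equals the fit of that stretch alone.

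By (A.1), $\min_{i\le j}\bar x_{i:N}\le(\Pi x)_j\le\max_{l\ge j}\bar x_{1:l}$ for $x\in\mathbb R^N$. Suppose that $\eta\in\mathbb R^N$ has independent centered coordinates with variances at most $s^2$. Doob's inequality on dyadic ranges gives $E\max_{l\ge j}\bar\eta_{1:l}^2\le16s^2/j$, and likewise from the other end. Hence
$$E\|\Pi\eta\|^2\le Cs^2\log(1+N). \tag{A.2}$$

### Proof of Theorem 1

Take $\sigma=1$. Constants in this proof may depend on $C_0$ and $Ee_1^4$. Let $\hat e$ be the full-model residual vector, which does not depend on $\beta$, and put
$$b=n^{-1/2}\sum_{i=1}^nw_iy_i,\qquad \zeta^*=\frac{\sqrt n}{m}\sum_{i=1}^mw_i^*\hat e_i^* .$$
In this proof $Y$ denotes the last $p$ coordinates of $b$.

Let $S_q$ select the coordinates of model $q$. Put $P_q=S_q'S_q$ and $A=A(\omega)=I-\sum_q\omega_qP_q$. The matrix $A$ is diagonal, with zero core entries and auxiliary entries $a_j=\omega_1+\dots+\omega_j$. Also $L_n(\omega)=\|(I-A)b-Eb\|^2$.

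*Step 1: an ideal criterion.* Define
$$\Psi_0(\omega)=\|Ab\|^2+\lambda\operatorname{tr}(I-A)^2 .$$
Up to a term free of $\omega$, this equals $\sum_j(\lambda+Y_j^2)\{a_j-\lambda/(\lambda+Y_j^2)\}^2$. The simplex corresponds to $0\le a_1\le\dots\le a_p\le1$.

The weighted average of the targets over $i,\dots,l$ is $\lambda/(\lambda+\overline{Y^2}_{i:l})$. By the weighted form of (A.1), the minimizer $\omega^0$ has $a_j=u_j$. Moreover,
$$\Psi_0(\omega^0)\le\lambda k,\qquad \|\{A(\omega)-A(\omega^0)\}b\|^2\le\Psi_0(\omega)-\Psi_0(\omega^0). \tag{A.3}$$

*Step 2: comparison with the bootstrap criterion.* On the scale of $b$, the resampled fit of model $q$ is
$$\begin{aligned}b_q^*&=S_q'(S_qG^*S_q')^{-1}S_q(G^*b+\zeta^*)\\&=P_q(b+\zeta^*)+S_q'(S_qG^*S_q')^{-1}S_q(G^*-I)\{(I-P_q)b-P_q\zeta^*\}.\end{aligned}$$
Let $E_0$ be the bootstrap expectation without rejection, and let $\mathcal A$ be the acceptance event. Then $\hat\omega$ minimizes
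$$\Psi(\omega)=E_0\Big[1_{\mathcal A}\Big\|b-\sum_q\omega_qb_q^*\Big\|^2\Big].$$
Set $\chi=\|G^*-I\|/s_{\min}(G^*)$ on $\mathcal A$ and $\chi=1$ elsewhere. Since
$$\sum_q\omega_q\|(I-P_q)b\|\le\sum_ja_j|Y_j|\le\sqrt k\,\|Ab\|,$$
we have
$$\Big\|1_{\mathcal A}\Big(b-\sum_q\omega_qb_q^*\Big)-\{Ab-(I-A)\zeta^*\}\Big\|\le\chi\,(\sqrt k\,\|Ab\|+\|\zeta^*\|). \tag{A.4}$$

Condition (C.1) gives $\|w_i\|^2\le C_0k$. For i.i.d. centered Euclidean vectors, $E\|\sum_{i\le m}\xi_i\|^4\le3m^2E\|\xi_1\|^4$. Together with $E\hat e_i^4\le C$, this yields
$$E_0\|G^*-I\|^4\le Ck^4/n^2,\qquad EE_0\|\zeta^*\|^4\le Ck^2 .$$
By Hoeffding's inequality applied entrywise, the event $\|G^*-I\|>1/C_0$ has probability at most $2k^2e^{-cn/k^4}$. Condition (C.4) bounds $\chi$ by a power of $n$. Thus $E_0\chi^4\le Ck^4/n^2$ for large $n$.

Next, $E_0\zeta^*=0$ and $E_0\zeta_j^{*2}=\lambda\hat s_j^2$, where $\hat s_j^2=n^{-1}\sum_iw_{ij}^2\hat e_i^2$. Therefore
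$$E_0\|Ab-(I-A)\zeta^*\|^2=\|Ab\|^2+\lambda\sum_{j=1}^k(1-A_{jj})^2\hat s_j^2. \tag{A.5}$$
Replacing $\hat e$ by $e$ changes $\hat s_j$ by at most $(C_0k/n)^{1/2}$ in $L^2$, by the leverage bound. The variable $n^{-1}\sum_iw_{ij}^2e_i^2$ has mean one and variance at most $Ck/n$. Hence $E(\hat s_j-1)^2\le Ck/n$.

Applying the Minkowski and Cauchy–Schwarz inequalities to (A.4) and (A.5), we obtain, for all $\omega$ and $\beta$,
$$|\Psi^{1/2}-\Psi_0^{1/2}|\le\epsilon_n(\Psi_0^{1/2}+\Xi),\qquad \epsilon_n=Ck^{3/2}n^{-1/2}.$$
Here $\Xi\ge0$ depends only on $e$, and $E\Xi^2\le1$.

*Step 3: the risks.* Once $\epsilon_n\le1/2$, the inequality $\Psi(\hat\omega)\le\Psi(\omega^0)$ implies
$$\Psi_0(\hat\omega)^{1/2}\le\Psi_0(\omega^0)^{1/2}+4\epsilon_n(\sqrt{\lambda k}+\Xi).$$
By (A.3), $E\|\hat\mu(\hat\omega)-\hat\mu(\omega^0)\|^2\le Ck\epsilon_n$ and $EL_n(\omega^0)\le Ck$. Consequently,
$$\sup_\beta|EL_n(\hat\omega)-EL_n(\omega^0)|\le Ck\epsilon_n^{1/2}\le C(k^7/n)^{1/4}.$$
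Under normal errors, $EL_n(\omega^0)=k+\Delta_\lambda(\theta)$ exactly.

Now let $k$ be fixed. The law of $Y-\theta$ does not depend on $\beta$. By the Lindeberg theorem and equality of second moments, it tends to $N(0,I_p)$ in the quadratic Wasserstein distance.

It remains to check that the map $Y\mapsto(u_jY_j)_j$ is 1-Lipschitz. It is locally Lipschitz by (A.1). Almost everywhere its Jacobian is symmetric and block diagonal, with eigenvalues of the form $u_B$ or $u_B-2u_B(1-u_B)$. These lie in $[-1,1]$. Hence $EL_n(\omega^0)-k-\Delta_\lambda(\theta)\to0$ uniformly in $\beta$. ∎

From now on, $Y=\theta+Z$ is normal.

**Lemma 1.** *If $\varphi\in C^1[0,\infty)$ and $\varphi'$ has polynomial growth, then*
$$E\sum_j(Y_jZ_j-1)\varphi(t_j)=E\sum_Bt_B\varphi'(t_B). \tag{A.6}$$
*In particular, (2) holds.*

*Proof.* By (A.1), $t_j$ is a 1-Lipschitz function of $Y$. Almost everywhere, for $j\in B$, its gradient is supported on $B$ and equals $Y_B/(|B|t_B)$ there. Stein's (1981) identity for the vector field $(Y_j\varphi(t_j))_j$ gives (A.6).

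For $\varphi(t)=\lambda/(\lambda+t^2)$ we have $t\varphi'=-2\varphi(1-\varphi)$. Also
$$\sum_ju_j^2Y_j^2=\sum_ju_j^2t_j^2=\lambda\sum_ju_j(1-u_j).$$
Substitution in $\Delta_\lambda=E\sum_j(u_j^2Y_j^2-2u_jY_jZ_j)$ gives (2). ∎

Let $J$ and $\nu$ be the densities on $(0,\infty)$ of the measures $E\sum_B\delta_{t_B}$ and $E\sum_j\delta_{t_j}$. They exist because each $t_B$ is one of finitely many absolutely continuous random variables. Note that $\int\nu=p$.

**Lemma 2.** *For every $\theta\in\mathbb R^p$ and almost every $a>0$,*
$$J(a)\le\frac Ca+\Big\{\frac{9\pi}2(1+a^{-2})^2\nu(a)\Big\}^{1/3}.$$

*Proof.* Let $U=U(a)=\#\{j:t_j>a\}$, and let primes denote an independent copy of the data. For $0\le l\le p$ define
$$S_l=\sum_{j\le l}(\theta_jZ_j+Z_j^2-1),\quad \tilde S_l=\sum_{j\le l}(2\theta_jZ_j+Z_j^2-1),\quad V_l=\sum_{j\le l}(\theta_j^2+2).$$
Take a continuous, compactly supported $\psi\ge0$, and let $\varphi(t)=\int_0^t\psi$. Identity (A.6) reads $\int\psi(a)ES_{U(a)}\,da=\int\psi(a)aJ(a)\,da$. Since $ES_{U'}=0$,
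$$aJ(a)=E(S_U-S_{U'})\quad\text{a.e.} \tag{A.7}$$

Pisier's (1986) inequality states that $E|g(Z)-g(Z')|\le\sqrt{\pi/2}\,E\|\nabla g(Z)\|$ for Lipschitz $g$. Apply it to each $\varphi(t_j)$, and use $\|\nabla t_j\|=|B|^{-1/2}$ for $j\in B$. Summing over $j$ gives
$$\int\psi\,E|U-U'|\,da\le\sqrt{\pi/2}\;E\sum_B|B|^{1/2}\psi(t_B)\le\Big(\frac\pi2\int\psi J\int\psi\nu\Big)^{1/2}.$$
Letting $\psi$ concentrate at a Lebesgue point, we obtain
$$E|U-U'|\le(\pi J\nu/2)^{1/2}\quad\text{a.e.} \tag{A.8}$$

For real $b$ and $|s|<1/2$,
$$\log Ee^{s(bZ_1+Z_1^2-1)}\le\frac{s^2(b^2+2)}{2(1-2|s|)}.$$
Fix an index $l_0$ and $\epsilon>0$, and define $s$ by $1/s=2+1/(2\epsilon)$. Consider the maxima of $S_l-S_{l_0}-\epsilon|V_l-V_{l_0}|$ over $l\ge l_0$ and over $l\le l_0$. They are independent. By the maximal inequality for nonnegative supermartingales, each exceeds $x$ with probability at most $e^{-sx}$. The larger therefore has mean at most $3/(2s)=3+3/(4\epsilon)$.

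Put $\bar V=E|V_U-V_{U'}|$. Taking $l_0=U'$ and optimizing over $\epsilon$ gives
$$E(S_U-S_{U'})_+\le3+\sqrt{3\bar V},\qquad E(\tilde S_U-\tilde S_{U'})_+\le3+2\sqrt{3\bar V}. \tag{A.9}$$
The second bound follows in the same way, with $4V_l$ in place of $V_l$.

By (F1), $U$ maximizes $F_l+\tilde S_l$, where $F_l=V_l-(1+a^2)l$. Hence $F_{U'}-F_U\le\tilde S_U-\tilde S_{U'}$. By symmetry and (A.9),
$$\bar V\le(1+a^2)E|U-U'|+2E(F_{U'}-F_U)_+\le(1+a^2)E|U-U'|+6+4\sqrt{3\bar V}.$$
Thus $\bar V^{1/2}\le\{(1+a^2)E|U-U'|\}^{1/2}+C$.

Write $Q=(9\pi/2)(1+a^{-2})^2\nu$. Combining the last bound with (A.7)–(A.9) and Young's inequality gives
$$J\le C/a+(QJ)^{1/4}\le C/a+J/4+3Q^{1/3}/4 .$$
Rearranging proves the lemma. ∎

### Proof of Theorem 2

Put $\ell=(\lambda-2)_+^2/(4\lambda)$ and $f(u)=\ell-(\lambda-2)u+\lambda u^2$, which is nonnegative on $[0,1]$. With $u=\lambda/(\lambda+a^2)$, identity (2) becomes
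$$\Delta_\lambda(\theta)-\ell p=1+\int_0^\infty\big[4u(1-u)J(a)-\{f(u)+1/p\}\nu(a)\big]\,da .$$
Insert Lemma 2 and maximize pointwise over $\nu$, using
$$\sup_{x\ge0}(\alpha x^{1/3}-\gamma x)=2(\alpha/3)^{3/2}\gamma^{-1/2}. \tag{A.10}$$
For the change of variable from $a$ to $u$, we have
$$\int_0^\infty4u(1-u)\frac{da}a=2,\qquad \{u(1-u)\}^{3/2}|da|=\frac{\sqrt\lambda}2(1-u)\,|du|,$$
and $(1-u)(1+a^{-2})\le\max(1,1/\lambda)$. The result is
$$\Delta_p^*(\lambda)-\ell p\le C+2c^*\max(1,1/\lambda)\int_0^1\Big\{\frac{f(u)}\lambda+\frac1{\lambda p}\Big\}^{-1/2}du. \tag{A.11}$$

For (i), use $f(u)\ge(2-\lambda)u$. The bound $\Delta^*_p\ge0$ holds because $Y$ is minimax.

For (ii), the integrand is at most $1/u$, so the range $u\ge\Lambda^{-1/2}$ contributes at most $\frac12\log\Lambda$ to the integral. The integrand is also bounded by both $\sqrt{2p}$ and $[2/\{(2-\lambda)u\}]^{1/2}$. The remaining range therefore contributes at most $C$.

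For (iii), $f(u)=\lambda(u-u_*)^2$ with $u_*=(\lambda-2)/(2\lambda)$. The integral in (A.11) is then at most $\log(\lambda p)+C$.

For the lower bound in (iii), define $s>1$ by $u_*=\lambda/(\lambda+s)$, and take $\theta_j=\sqrt{s-1}$ for all $j$. Then $EY_j^2=s$, $\operatorname{Var}Y_j^2\le4s$ and $|u_j-u_*|\le|t_j^2-s|/(\lambda+s)$. By (2) and (A.2),
$$\Delta_\lambda(\theta)\ge\ell p-\lambda E\sum_j(u_j-u_*)^2\ge\ell p-\frac{C\lambda s}{(\lambda+s)^2}\log(1+p).$$
This vector is ordered, which completes the proof. ∎

The exact constant requires finer block counts. For $\vartheta\in\mathbb R^N$ and $Z\sim N(0,I_N)$, let $d(\vartheta)=ED(\vartheta+Z)$. Stein's identity gives $d(\vartheta)=E\langle Z,\Pi(\vartheta+Z)\rangle$, as in Meyer and Woodroofe (2000). Put $\kappa=2^{7/3}E\tau^2$, so that $z_*=(\kappa/3)^{3/2}$.

**Lemma 3.** *There is a function $\rho:(0,\infty)\to[0,1]$, with $\rho(\epsilon)\sim\kappa\epsilon^{2/3}$ as $\epsilon\to0$, that has the following properties.*

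*(i) If $\vartheta\in\mathbb R^N$ is linear with slope $-\epsilon$, then $d(\vartheta)\ge N\rho(\epsilon)$.*

*(ii) If $\vartheta\in\mathbb R^N$ is nonincreasing, $\vartheta_1-\vartheta_N\le V$ and $H>0$, then*
$$d(\vartheta)\le N\rho\{(V+H)/N\}+4Ne^{-H^2/8}.$$

*Proof. Step 1: linear signals.* Let $\vartheta_j=-\epsilon j$. By (F2), $d(\vartheta)$ is subadditive in $N$. Define $\rho(\epsilon)=\lim_Nd(\vartheta)/N=\inf_Nd(\vartheta)/N$. This gives (i).

Write $\hat\vartheta=\Pi(\vartheta+Z)$ and $Z_j=W(j)-W(j-1)$. By (A.1), $\Pi Z-\epsilon N\le\hat\vartheta\le\Pi Z$ coordinatewise. By (A.2), clipping $\hat\vartheta$ to $[-\epsilon N,0]$ therefore changes $E\langle Z,\hat\vartheta\rangle$ by $o(N)$. Integrating over level sets gives
$$d(\vartheta)=\epsilon\int_0^NEW(U_x)\,dx+o(N),\qquad U_x=\#\{j:\hat\vartheta_j>-\epsilon x\}.$$

By (F1), $U_x$ maximizes $W(l)-\epsilon(l-x+\frac12)^2/2$ over $l=0,\dots,N$. Brownian scaling gives $EW(U_x)=(2/\epsilon)^{1/3}EW(\tau_{\mathcal G})$. Here $\tau_{\mathcal G}$ maximizes $W(s)-s^2$ over the grid
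$$\mathcal G=\{(\epsilon/2)^{2/3}(l-x+\tfrac12):0\le l\le N\}.$$

For $\epsilon\le2$ this grid has a point in $[-1,1]$. Comparison with that point shows that
$$|W(\tau_{\mathcal G})|\le2+3\sup_s\{|W(s)|-s^2/2\},$$
which is integrable. As the mesh tends to zero and the endpoints tend to $\pm\infty$, $\tau_{\mathcal G}\to\tau$ almost surely. Letting $N\to\infty$ and then $\epsilon\to0$, dominated convergence gives $\rho(\epsilon)\sim2^{1/3}\epsilon^{2/3}EW(\tau)$.

Groeneboom (2011, Lemma 2.4) shows that $E\max_s\{W(s)-s^2\}=3E\tau^2$. Hence $EW(\tau)=4E\tau^2$, and the constant is $\kappa$.

*Step 2: $d$ is concave on $\mathcal K$.* Let $P(x)$ be the projection onto vectors that are constant on the blocks of $\Pi x$. The function $\frac12\|\Pi x\|^2$ has Lipschitz gradient $\Pi x$, and its Hessian is $P(x)$ almost everywhere.

The function $F(\vartheta,s)=\frac12E\|\Pi(\vartheta+\sqrt sZ)\|^2$ solves the heat equation. Thus $d=\operatorname{tr}\nabla^2F=2\partial_sF$ at $s=1$, and
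$$\nabla^2d(\vartheta)=2\,\partial_sEP(\vartheta/\sqrt s+Z)\big|_{s=1}.$$
If $\vartheta\in\mathcal K$, decreasing $s$ adds a nonincreasing vector to the argument of $P$. By (F2), this refines the blocks. The projection is therefore nonincreasing in $s$ in the positive semidefinite order, and $\nabla^2d(\vartheta)\preceq0$.

*Step 3: proof of (ii).* Extend $\vartheta$ by $\vartheta_{j+N}=\vartheta_j-V-H$. For an integer $L$, consider the $N$ windows $(\vartheta_{i+1},\dots,\vartheta_{i+LN})$, $0\le i<N$. Their average is linear with slope $-(V+H)/N$, and each contains at least $L-1$ complete periods.

The signal drops by at least $H$ between periods. The exponential martingale gives $P(\sup_l\bar Z_{1:l}\ge H/2)\le e^{-H^2/8}$. By (F2), a given period is therefore fitted as if it stood alone, except with probability at most $4e^{-H^2/8}$.

The expected block count of each window is thus at least $(L-1)\{d(\vartheta)-4Ne^{-H^2/8}\}$. By concavity, the same bound holds for the linear average. Divide by $L$ and let $L\to\infty$. ∎

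The next lemma transfers these counts to the squared observations used by BTMA.

**Lemma 4.** *Let $\theta\in\mathbb R^N$ be nonnegative and nonincreasing.*

*(i) For all $j$ and $h>0$, $P(|t_j-\theta_j|>h)\le6e^{-h^2/4}$.*

*(ii) Suppose that every $\theta_j$ lies in $[i^2,(i+1)^2]$, and put $\vartheta_j=(\theta_j^2+1)/(2i^2)$. If $i$ exceeds an absolute constant, then*
$$|ED(Y^2)-d(\vartheta)|\le Ci^{-1/2}r,\qquad r=i^3\log i+Ni^{-4}.$$

*Proof.* By (A.1) and the triangle inequality,
$$\theta_j-\max_{l\le j}\big(\overline{Z^2}_{l:j}\big)^{1/2}\le t_j\le\theta_j+\max_{l\ge j}\big(\overline{Z^2}_{j:l}\big)^{1/2}.$$
Summing the bound $P(\chi_l^2>h^2l)\le(\sqrt2e^{-h^2/4})^l$ over $l$ proves (i) when $\sqrt2e^{-h^2/4}\le1/2$. Otherwise (i) is trivial.

For (ii), write
$$Y_j^2/(2i^2)=\vartheta_j+Z_j+\zeta_j,\qquad (Y_jZ_j-1)/i^2=Z_j+\tilde\zeta_j .$$
Each of $\zeta$ and $\tilde\zeta$ has independent centered coordinates with variances at most $C/i^2$. The range of $\vartheta$ is at most $2i+5$.

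We first use a piecewise constant approximation, a device familiar from isotonic risk bounds (Zhang, 2002; Bellec, 2018). Round $\vartheta$ down to multiples of $i^{-2}$. The resulting vector $\vartheta^\circ$ has at most $Ci^3$ constant pieces and satisfies $\|\vartheta-\vartheta^\circ\|^2\le Ni^{-4}$.

Let $\Pi^\circ$ apply $\Pi$ separately on each piece. For all $x\in\mathcal K$ and $\eta\in\mathbb R^N$,
$$\langle\eta,x-\vartheta^\circ\rangle\le\|\Pi^\circ\eta\|\,\|x-\vartheta^\circ\|. \tag{A.12}$$
For $x=\Pi(\vartheta^\circ+\eta)$, the left side is at least $\|x-\vartheta^\circ\|^2$. Since $\Pi$ is a contraction, it follows that
$$\|\Pi(\vartheta+\eta)-\vartheta^\circ\|\le\|\vartheta-\vartheta^\circ\|+\|\Pi^\circ\eta\|. \tag{A.13}$$

Suppose that $\eta$ and $\tilde\eta$ each have independent centered coordinates, with variances at most $s^2$ and $C$ respectively. The two vectors may depend on each other. A piece of length $l$ satisfies $\log(1+l)\le4\log i+li^{-4}$, so (A.2) gives $E\|\Pi^\circ\eta\|^2\le Cs^2r$. Apply (A.12) to $\pm\eta$ and (A.13) to $\tilde\eta$. The Cauchy–Schwarz inequality then gives
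$$|E\langle\eta,\Pi(\vartheta+\tilde\eta)\rangle|\le Csr. \tag{A.14}$$
In particular, $d(\vartheta)\le Cr$.

Now put $x=\Pi(\vartheta+Z+\zeta)$ and $x_h=\Pi\{\vartheta+(1+h)Z\}$, with $h=\pm i^{-1/2}$. Projections are monotone operators, so $\langle\zeta-hZ,x-x_h\rangle\ge0$. By (A.14),
$$hE\langle Z,x-x_h\rangle\le Cr/i .$$
We have $E\langle Z,x_h\rangle=(1+h)\,d\{\vartheta/(1+h)\}$. By (F2), $h\,d\{\vartheta/(1+h)\}\le h\,d(\vartheta)$ for either sign of $h$. Using both signs gives
$$|E\langle Z,x\rangle-d(\vartheta)|\le Ci^{-1/2}r .$$

Identity (A.6) with $\varphi(t)=t^2$, together with (A.14), now yields
$$i^{-4}E\sum_Bt_B^2=E\langle Z+\tilde\zeta,x\rangle=d(\vartheta)+O(i^{-1/2}r).$$
Finally,
$$\Big|i^{-4}\sum_Bt_B^2-D(Y^2)\Big|\le\frac CiD(Y^2)+\sum_j(1+i^{-4}t_j^2)1\{|t_j-\theta_j|>i\}.$$
By (i), the last sum has mean at most $CNe^{-ci^2}$. Together with $d(\vartheta)\le Cr$, this proves (ii). ∎

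### Proof of Theorem 3

By sign symmetry, assume that $\theta$ is nonnegative and nonincreasing. Put $\delta=2-\lambda$, so that $\delta\le i_1^{-4}$. By (2), $\Delta_\lambda(\theta)=\sum_jEg_j$, where
$$g_j=4u_j(1-u_j)1\{j\text{ ends a block}\}-\delta u_j-\lambda u_j^2 .$$
Define
$$R_i=\{j:i^2\le\theta_j<(i+1)^2\},\qquad N_i=|R_i|,\qquad T_i=\sum_{j\in R_i}Eg_j .$$
Let $D_i$ be the number of blocks when $Y^2$ is fitted on $R_i$ alone. Empty sets $R_i$ contribute nothing and are ignored. In bounds on $T_i$ and $D_i$, the symbol $o(1)$ refers to $i\to\infty$ and is uniform in all other quantities.

By (F2), at most $D_i$ blocks of the full fit end in $R_i$. By Lemma 4(i), each $j\in R_i$ has $u_j=\{\lambda+o(1)\}i^{-4}$, except with probability at most $6e^{-i^2/4}$. Hence
$$T_i\le\{4\lambda+o(1)\}i^{-4}ED_i-\{1+o(1)\}N_i(\lambda\delta i^{-4}+\lambda^3i^{-8}). \tag{A.15}$$
For the upper bound, fix a large $i_0$ and split the coordinates into three ranges.

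*Middle range: $i_0\le i\le i_1$.* Here $\lambda=2+o(1)$. Write $N_i=2zi^7$. For every $\eta>0$ there is a constant $C_\eta$ such that
$$\rho(\epsilon)\le(\kappa+\eta)\epsilon^{2/3}+C_\eta\epsilon\qquad\text{for all }\epsilon>0.$$
Lemma 3(ii) with $V=2i+5$ and $H=\sqrt i$, followed by Lemma 4(ii), therefore gives
$$ED_i\le2i^3\{\kappa z^{1/3}+o(1)(1+z)\}.$$
By (A.15) and (A.10),
$$T_i\le\frac{16}i\{\kappa z^{1/3}-z+o(1)(1+z)\}\le\frac{32z_*+o(1)}i=\frac{8c_*+o(1)}i. \tag{A.16}$$

*High range: $i>i_1$.* Apply Lemma 2 to the fit on $R_i$ alone, and integrate over $a\in[i^2-i,(i+1)^2+i]$. Hölder's inequality and Lemma 4(i) give
$$ED_i\le Ci^{2/3}N_i^{1/3}+6N_ie^{-i^2/4}.$$
For large $i$, (A.15) then implies
$$T_i\le Ci^{-10/3}N_i^{1/3}-\tfrac12\delta i^{-4}N_i .$$
If $\Lambda=p$, Hölder's inequality bounds the sum over $i>i_1$ by $Ci_1^{-8/3}p^{1/3}\le C$. If $\Lambda=\delta^{-2}$, then (A.10) bounds it by $C\delta^{-1/2}\sum_{i>i_1}i^{-3}\le C$.

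*Low range: $R=\{j:\theta_j<i_0^2\}$.* With at most one exception, the blocks ending in $R$ are blocks of the fit on $R$ alone. Lemma 2 and Hölder's inequality bound their expected total cost by $C+C|R|^{1/3}$.

By Lemma 4(i), $Eu_j^2\ge c(i_0)>0$ on $R$. Thus
$$\sum_{j\in R}Eg_j\le C+C|R|^{1/3}-c(i_0)|R|,$$
which is bounded above by a constant depending only on $i_0$.

Add the three ranges, and note that $8\log i_1=\log\Lambda+O(1)$. Letting $\Lambda\to\infty$ and then $i_0\to\infty$ gives
$$\limsup\Delta_p^\downarrow(\lambda)/\log\Lambda\le c_* .$$

*Lower bound.* Take $\theta$ as in the Example. By Lemma 4(i), the coordinates equal to $p$ contribute $O(1)$ in total.

For $2\le i\le i_1$, the values in $R_i$ are separated from all other values by at least $\sqrt{i-1}$. By Lemma 4(i) and (F2), the full fit on $R_i$ coincides with the fit on $R_i$ alone, except with probability at most $Ce^{-ci}$. Hence (A.15) holds with equality for this $\theta$.

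On $R_i$, the vector $\vartheta$ of Lemma 4 is linear with slope $-\{2+o(1)\}i/N_i$, and $N_i\sim2z_*i^7$. Lemmas 3(i) and 4(ii) give
$$ED_i\ge2i^3\{\kappa z_*^{1/3}+o(1)\}.$$
Since $\kappa z_*^{1/3}-z_*=2z_*$, we obtain
$$T_i\ge\frac{8c_*+o(1)}i-C\delta i^3 .$$
Any fixed number of initial terms $T_i$ contributes $O(1)$, and $\sum_{i\le i_1}\delta i^3\le\delta i_1^4\le1$. Summing over $i\le i_1$ yields $\Delta_\lambda(\theta)\ge\{c_*+o(1)\}\log\Lambda$. ∎

## References

Baranchik, A.J., 1970. A family of minimax estimators of the mean of a multivariate normal distribution. *Annals of Mathematical Statistics* 41, 642–645.

Bellec, P.C., 2018. Sharp oracle inequalities for least squares estimators in shape restricted regression. *Annals of Statistics* 46, 745–780.

Beran, R., Dümbgen, L., 1998. Modulation of estimators and confidence sets. *Annals of Statistics* 26, 1826–1856.

Chen, X., Klusowski, J.M., Tan, Y.S., 2023. Error reduction from stacked regressions. arXiv:2309.09880.

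Cui, G., Yang, Y., 2026. Model selection and averaging: signal strength, ordering, and oracle risks. arXiv:2611.29189.

Groeneboom, P., 2011. Vertices of the least concave majorant of Brownian motion with parabolic drift. *Electronic Journal of Probability* 16. arXiv:1011.0028.

Hansen, B.E., 2007. Least squares model averaging. *Econometrica* 75, 1175–1189.

Hansen, B.E., 2014. Model averaging, asymptotic risk, and regressor groups. *Quantitative Economics* 5, 495–530.

Hansen, B.E., Racine, J.S., 2012. Jackknife model averaging. *Journal of Econometrics* 167, 38–46.

Leeb, H., Pötscher, B.M., 2005. Model selection and inference: facts and fiction. *Econometric Theory* 21, 21–59.

Meyer, M., Woodroofe, M., 2000. On the degrees of freedom in shape-restricted regression. *Annals of Statistics* 28, 1083–1104.

Peng, J., 2023. Model averaging: a shrinkage perspective. arXiv:2309.14596.

Peng, J., Li, Y., Yang, Y., 2023. On optimality of Mallows model averaging. arXiv:2309.13239.

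Pisier, G., 1986. Probabilistic methods in the geometry of Banach spaces. In: *Probability and Analysis*, Lecture Notes in Mathematics 1206. Springer, 167–241.

Robertson, T., Wright, F.T., Dykstra, R.L., 1988. *Order Restricted Statistical Inference*. Wiley.

Shao, J., 1996. Bootstrap model selection. *Journal of the American Statistical Association* 91, 655–665.

Song, M., Zou, G., Wan, A.T.K., 2024. Bootstrap model averaging. arXiv:2412.05687.

Stein, C., 1956. Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proceedings of the Third Berkeley Symposium* 1, 197–206.

Stein, C., 1981. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9, 1135–1151.

Wüthrich, M.V., Ziegel, J., 2023. Isotonic recalibration under a low signal-to-noise ratio. arXiv:2301.02692.

Zhang, C.-H., 2002. Risk bounds in isotonic regression. *Annals of Statistics* 30, 528–555.

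Zhang, X., Ullah, A., Zhao, S., 2016. On the dominance of Mallows model averaging estimator over ordinary least squares estimator. *Economics Letters* 142, 69–73.
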